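# The Price of Confidence in Online Convex Optimization with Quantum Evaluation Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Online convex optimization (OCO) is a basic model of sequential decision making, and quantum evaluation oracles remove the dimension from its regret. He, Yang, Zhang and Li obtained regret $O(DG\sqrt T/\delta)$ with probability $1-\delta$, and asked how far the dependence on $\delta$ can be reduced. We answer this question for oracles that are accurate to $b$ bits, with the rounding errors chosen by the adversary.

Suppose that the dimension is $n\ge4$, that the player makes $k\le n/2$ queries per round, and that $b\ge70\log(nT)$. If $k$ is constant, or if $\delta\ge2^{-nb}$, then the optimal regret against an adaptive adversary is
$$\Theta\Big(DG\min\Big\{T,\ \sqrt T+\frac{\log(1/\delta)}{kb}\Big\}\Big).$$
For $\alpha$-strongly convex losses, $G^2/\alpha$ replaces $DG$ and $\log T$ replaces $\sqrt T$. The lower bounds allow arbitrarily large quantum memory between rounds. At $\delta=0$ the quantum advantage disappears: on affine losses, sublinear regret with certainty takes exactly $n+1$ queries per round, whether they are classical or quantum.

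## 1 Introduction

In online convex optimization, a player repeatedly chooses a point and then suffers a convex loss. With a gradient oracle, online gradient descent has regret $O(\sqrt T)$, and $O(\log T)$ for strongly convex losses [18, 11]. These guarantees hold on every run.

He, Yang, Zhang and Li [12] reached the same rates with $O(1)$ quantum queries to the values of each loss. They concluded that a quantum evaluation oracle can take the place of a gradient oracle. Their guarantee fails with probability $\delta$ and carries a factor $1/\delta$, which they singled out as the remaining room for improvement. A later version of their paper [13] removes this factor by using more bits of precision as $\delta$ decreases. This leaves open what a given oracle can achieve, and whether failure can be avoided altogether.

In this paper we show that confidence has an additive price of order $\log(1/\delta)/(kb)$, in the ranges stated in the abstract. The upper bound follows from known gradient estimation methods. Our main contribution is the matching lower bound.

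The lower bound faces two difficulties. First, one query already finds the gradient with high probability, and $n+1$ queries find the gradient of an affine loss with certainty. The proof must therefore detect exponentially small amplitudes, and it must use the dimension. Second, wrong gradient estimates need not cause regret, because their errors may cancel. Errors in many rounds must favor a single comparator, even when the player's queries are entangled across rounds.

Section 1.1 states the model and results, and Section 1.2 reviews earlier work. Section 2 treats classical oracles and Section 3 treats quantum oracles. The main theorems are proved in the text, and the remaining proofs are in Appendix A.

### 1.1 Problem Setting and Our Results

Norms are Euclidean and $\log$ has base 2. Let $K\subseteq\mathbb R^n$ be compact and convex, with diameter at most $D$, and let $T\ge2$. In round $t$ the player chooses $x_t\in K$. The adversary, who sees $x_1,\dots,x_t$, then chooses a loss $f_t$. Each loss is convex and $G$-Lipschitz on $K^+=\{x:\operatorname{dist}(x,K)\le D/2\}$, and the player makes $k$ queries to it at points of $K^+$. The regret is
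$$\mathrm{regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in K}\sum_{t=1}^Tf_t(u).$$

We use approximate evaluation oracles, as in [3, 8]. Put $\varepsilon=2^{-b-1}DG$. A *$b$-bit table* for $f$ is a map $F:K^+\to\varepsilon\mathbb Z$ with
$$|F(x)-f(x)|\le2\varepsilon=2^{-b}DG.$$
The adversary chooses the table together with the loss. A quantum query maps $|x\rangle|q\rangle$ to $|x\rangle|q+F(x)/\varepsilon\rangle$, with addition modulo the size of the second register. Inverse and controlled queries are allowed. The player's registers have any finite size and may stay coherent throughout the game.

Let $\mathrm{Reg}(T,\delta)$ be the infimum of all $r$ such that, for every $K$, some quantum algorithm has $\Pr[\mathrm{regret}_T>r]\le\delta$ against every adversary. Define $\mathrm{Reg}_\alpha(T,\delta)$ in the same way for losses that are $\alpha$-strongly convex on $K^+$, taking the worst case over $D$ as well.

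**Result 1.** (Informal version of Theorems 4 and 5) Let $n\ge4$, $k\le n/2$ and $b\ge70\log(nT)$. If $k=O(1)$ or $\delta\ge2^{-nb}$, then
$$\mathrm{Reg}(T,\delta)=\Theta\Big(DG\min\Big\{T,\sqrt T+\frac{\log(1/\delta)}{kb}\Big\}\Big),$$
$$\mathrm{Reg}_\alpha(T,\delta)=\Theta\Big(\frac{G^2}\alpha\min\Big\{T,\log T+\frac{\log(1/\delta)}{kb}\Big\}\Big).$$

**Result 2.** (Informal version of Corollary 1) With at most $n$ quantum queries per round, every algorithm has regret linear in $T$ with positive probability on some affine losses, however large $b$ is. With $n+1$ classical queries and enough precision, affine losses allow regret $O(DG\sqrt T)$ with certainty.

These results place the quantum evaluation oracle strictly between the two classical oracles:

- It is weaker than a gradient oracle, whose regret does not depend on $\delta$.
- It is stronger than a classical evaluation oracle even in fixed dimension. For $n=8$, $k=4$, $b\ge70\log(8T)$ and $\delta=2^{-\sqrt T}$, the quantum regret is $O(DG\sqrt T)$. The classical regret is $\Omega(DG\,T^{3/4})$ by Theorem 1.

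By rescaling, we take $D=G=1$ in the algorithm, the lemmas and all proofs. The strong convexity parameter then becomes $\alpha D/G$.

### 1.2 Related work

Classical OCO with several evaluations per round was studied by Agarwal, Dekel and Xiao [2], who also gave a deterministic $(n+1)$-query algorithm for smooth losses. Shamir [17] obtained expected regret $O(DG\sqrt{nT})$ with two queries. Abernethy, Bartlett, Rakhlin and Tewari [1] proved the $\sqrt T$ and $\log T$ lower bounds with full information, and we reuse their adversaries.

Quantum gradient estimation is due to Jordan [15]. It was extended to nonsmooth convex functions in [3, 8], using a random perturbation from [16]. The works closest to ours are [12, 13]. The algorithm of [13] has regret $O(DG\sqrt T)$ using registers of $O(\log(nT/\delta))$ qubits each, and its analysis requires every round to succeed. Our Algorithm 1 is a variant of it, analyzed by counting failures. Exp-concave losses are treated in [14]. We know of no earlier lower bound on the dependence on $\delta$ in this quantum model.

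Our lower bounds start from the polynomial method [4], which was applied to small-error algorithms for Boolean functions in [7]. Lower bounds for gradient estimation such as [10] concern constant error and weaker phase oracles. For linear functions over $\mathbb F_2$, one quantum query finds the coefficients with certainty [5]. Result 2 shows that rounded real affine functions behave in the opposite way.

## 2 Confidence with classical evaluation oracles

For comparison, we first record that a classical player pays for confidence multiplicatively. The proof is a standard symmetrization argument. High-probability lower bounds for multi-armed bandits appear in [9].

**Theorem 1.** There are absolute constants $c,\delta_0>0$ with the following property. Let $K$ be a ball of diameter $D$, let $k\le n/2$, and let $2^{-T}\le\delta\le\delta_0$. For every randomized algorithm with $k$ exact classical evaluations per round, there is a fixed sequence of linear losses such that
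$$\Pr\Big[\mathrm{regret}_T\ge cDG\sqrt{T\log(1/\delta)/k}\Big]>\delta.$$

The proof is in Appendix A.

## 3 Confidence with quantum evaluation oracles

Subsection 3.1 gives the algorithm and its guarantee. Subsection 3.2 proves the lower bounds and settles the convex case. Subsection 3.3 treats strongly convex losses.

### 3.1 The algorithm

Set $M=2^{\lfloor b/10\rfloor}$, $r_1=M^{-6}$ and $r_2=M^{-9}$.

**Algorithm 1**

**Require:** a point $x_1\in K$ and step sizes $\eta_t$.

For $t=1,\dots,T$:

1. Play $x_t$ and receive the oracle for a table $F_t$.
2. Perform the following run $k$ times, independently.
   - Sample $p$ uniformly from $x_t+r_1\{1,\dots,M^5\}^n$.
   - Prepare the uniform superposition over $j\in\{0,\dots,M^2-1\}^n$.
   - Apply the phase $\exp\big(2\pi iF_t(p+r_2j)/(4r_2)\big)$.
   - Apply the inverse Fourier transform to each coordinate. Measure, and write the outcome as an integer vector $o\in[-M^2/2,M^2/2)^n$.
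   - Output the projection $\hat g$ of $4o/M^2$ onto the unit ball.
3. Let $\bar g_t$ be the average of the $k$ outputs, and set $x_{t+1}=\Pi_K(x_t-\eta_t\bar g_t)$.

The phase costs one query, by phase kickback on a register of size $4r_2/\varepsilon$. Thus each round uses $k$ queries.

Since $K^+$ contains a ball of diameter 1, a 1-Lipschitz loss can be $\alpha$-strongly convex only for $\alpha\le2$. We write $\alpha=0$ for general convex losses.

**Lemma 1.** Suppose that $M\ge16n$ and that $f_t$ is $\alpha$-strongly convex, with $0\le\alpha\le2$. Consider the inequality
$$f_t(y)\ge f_t(x_t)+\langle\hat g,y-x_t\rangle+\frac\alpha2\|y-x_t\|^2-\rho\qquad\text{for all }y\in K.\tag1$$
Every run satisfies (1) with $\rho=3$. Conditioned on the past, a run satisfies (1) with $\rho=8\sqrt n/M$, except with probability at most $7n/M$.

**Theorem 2.** Let $n\ge2$, $k\le n$ and $b\ge70\log(nT)$. With suitable step sizes, Algorithm 1 satisfies the following for every $\delta\in(0,1)$. With probability at least $1-\delta$,
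$$\mathrm{regret}_T\le DG\sqrt T+DG\Big(1+\frac{66\log(1/\delta)}{kb}\Big).$$
For $\alpha$-strongly convex losses, the first term can be replaced by $G^2(1+\ln T)/(2\alpha)$.

*Proof.* The assumptions give $M\ge(nT)^6\ge(7n^2T)^2$ and $M\ge2^{b/11}$. Let $Z$ count the runs that violate (1) with $\rho=8\sqrt n/M$. A union bound over sets of $j$ runs gives
$$\Pr[Z\ge j]\le(7nkT/M)^j\le M^{-j/2}\le2^{-bj/22}.$$
Hence $Z\le22\log(1/\delta)/b$ with probability at least $1-\delta$.

Average (1) within each round and sum over the rounds. For every $u\in K$,
$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\sum_t\Big(\langle\bar g_t,x_t-u\rangle-\frac\alpha2\|x_t-u\|^2\Big)+1+\frac{3Z}k.$$
Since $\|\bar g_t\|\le1$, the standard bounds for gradient descent apply to the sum on the right [18, 11]. It is at most $\sqrt T$ when $\alpha=0$ and $\eta_t=1/\sqrt T$. It is at most $(1+\ln T)/(2\alpha)$ when $\alpha>0$ and $\eta_t=1/(\alpha t)$. ∎

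### 3.2 Lower bounds and general convex loss functions

We first express the player's amplitudes as polynomials in the rounding decisions of the oracle (Lemma 2). We then show that an amplitude present at the zero loss survives on losses that cause large regret (Lemmas 3 and 4).

Let $K$ be the ball of radius $1/2$ about the origin, so that $K^+$ is the unit ball. Assume $b\ge12+\log n$. Fix $m\le n$, and let $x'\in\mathbb R^m$ denote the first $m$ coordinates of $x$. For $0\le\alpha\le1/4$, the hard losses are
$$f_w(x)=\frac\alpha2\|x\|^2+\langle w,(x',1)\rangle,\qquad w\in\mathbb R^{m+1},\quad\|w\|\le\frac34.$$
They are 1-Lipschitz and $\alpha$-strongly convex on $K^+$. We write $g$ for the first $m$ coordinates of $w$. Every $w$ below has norm at most $3/4$.

Let $\mathcal C$ be an $(\varepsilon/2)$-net in the unit ball of $\mathbb R^m$, with $|\mathcal C|\le(5/\varepsilon)^m$. Let $c(x)\in\mathcal C$ be a net point nearest to $x'$.

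A *threshold* is a triple $h=(c,\pm,j)$ with $c\in\mathcal C$ and $1\le j\le2/\varepsilon$. The number of thresholds is $J\le(5/\varepsilon)^{m+1}$. Put
$$v_h=\pm(c,1),\qquad y_h=(j-\tfrac12)\varepsilon,\qquad s_h(w)=\langle w,v_h\rangle-y_h.$$
We say that $z\in\{0,1\}^J$ *fits* $w$ if

- $z_h=1$ whenever $s_h(w)<-\varepsilon/4$, and
- $z_h=0$ whenever $s_h(w)>\varepsilon/4$.

Bits whose thresholds are close to $w$ are therefore free. The all-ones vector $\mathbf 1$ fits $w=0$.

**Lemma 2.** There are tables $F_z$ such that $F_z$ is a $b$-bit table for $f_w$ whenever $z$ fits $w$. Moreover, fix an algorithm and an event $\mathcal E$ determined by $x_1,\dots,x_R$. There is a vector-valued multilinear polynomial $a(z_1,\dots,z_R)$, of degree at most $k$ in each block $z_t$, such that
$$\|a(z_1,\dots,z_R)\|^2=\Pr[\mathcal E\text{ under the tables }F_{z_1},\dots,F_{z_R}]$$
whenever each $z_t$ fits some $w_t$.

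The next lemma aligns many rounds with one comparator. Its proof moves the losses in small steps. Each step preserves most of the amplitude, provided that we may pass to a derivative in the bits that changed. The values at those thresholds are held fixed from then on. The degree bound allows at most $k$ such constraints per round, so there is always room to keep moving.

**Lemma 3.** Let $k\le m$, $\gamma=1-(k-\frac12)/m$ and $\kappa=\gamma/128$. Let $a$ be multilinear, of degree at most $k$ in each of $R$ blocks, with $a(\mathbf 1)\ne0$. Let $c_1,\dots,c_R\in\mathcal C$. Then there are vectors $w_t$, strings $z_t$ fitting them, and $u\in\mathbb R^m$ with $\frac14\le\|u\|\le\frac12$, such that
$$\sum_{t=1}^R\langle g_t,c_t-u\rangle\ge\kappa R\|u\|^2$$
and
$$\|a(z_1,\dots,z_R)\|\ge e^{-R}\Big(\frac{32J}{\gamma\varepsilon^2}\Big)^{-kR}\|a(\mathbf 1)\|.$$

When one loss is repeated, an exact integral identity avoids the factor $J$.

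**Lemma 4.** Let $a$ be multilinear in one block, of degree less than $m$. Then there are $g\in\mathbb R^m$ with $\frac12\le\|g\|\le\frac34$, and a string $z$ fitting $(g,0)$, such that
$$\|a(z)\|\ge(C_0m/\varepsilon^2)^{-m}\|a(\mathbf 1)\|.$$
Here $C_0$ is an absolute constant.

These lemmas give the following bounds on the tail of the regret.

**Theorem 3.** There is an absolute constant $C\ge1$ with the following property. Let $D=G=1$, let $K$ be the ball above, and let $b\ge12+\log n$ and $1\le R\le T$. Fix a quantum algorithm with $k$ queries per round. In each case below, the inequality holds for some fixed sequence of $\alpha$-strongly convex losses and $b$-bit tables. The losses are affine when $\alpha=0$.

(a) If $k\le n$, $\gamma=1-(k-\frac12)/\min\{n,2k\}$ and $0\le\alpha\le\gamma/128$, then
$$\Pr[\mathrm{regret}_T\ge2^{-13}\gamma R]\ge2^{-Ck^2bR}.$$

(b) If $kR\le n-2$ and $0\le\alpha\le1/4$, then
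$$\Pr[\mathrm{regret}_T\ge R/8]\ge2^{-CkbR}.$$

*Proof.* In both cases we choose the first $R$ losses and a comparator $u\in K$, padding $u$ with zeros. All later losses are $\frac\alpha2\|x-u\|^2$. They are minimized at $u$, so they cannot reduce the regret against $u$.

(a) Take $m=\min\{n,2k\}$. Run the algorithm with the table $F_{\mathbf 1}$ in every round, and let $(c_1,\dots,c_R)$ be the most likely value of $(c(x_1),\dots,c(x_R))$. Let $\mathcal E$ be the event that this value occurs. Its polynomial from Lemma 2 satisfies $\|a(\mathbf 1)\|^2\ge(5/\varepsilon)^{-mR}$.

Apply Lemma 3, and use the losses $f_{w_t}$ with the tables $F_{z_t}$. We have $\gamma\ge1/(2n)$, $\log n\le b$ and $\log J=O(kb)$. So $\mathcal E$ now has probability at least $2^{-O(k^2bR)}$. On $\mathcal E$,
$$\sum_{t\le R}\big(f_{w_t}(x_t)-f_{w_t}(u)\big)\ge\Big(\kappa-\frac\alpha2\Big)R\|u\|^2-\frac{\varepsilon R}2\ge\Big(\frac\kappa{32}-\frac\varepsilon2\Big)R.$$
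Since $\kappa/32=2^{-12}\gamma\ge\varepsilon$, this is at least $2^{-13}\gamma R$.

(b) Take $m=kR+2$ and put $\bar x=\frac1R\sum_{t\le R}x_t$. Let $\bar c$ be the most likely value of $c(\bar x)$ under the table $F_{\mathbf 1}$. Let $a$ be the polynomial of the event $\mathcal E=\{c(\bar x)=\bar c\}$, so that $\|a(\mathbf 1)\|^2\ge(5/\varepsilon)^{-m}$.

Put $h_0=(\bar c,-,1)$. The polynomial $z_{h_0}\,a(z,\dots,z)$ has degree at most $kR+1<m$. Apply Lemma 4 to its multilinear reduction, obtaining $g$ and $z$. Use the loss $f_{(g,0)}$ and the table $F_z$ in each of the first $R$ rounds. Then $\mathcal E$ has probability at least $2^{-O(kbR)}$.

The value of the polynomial at $z$ is nonzero, so $z_{h_0}=1$. This forces $\langle g,\bar c\rangle\ge-3\varepsilon/4$. On $\mathcal E$, the regret against $u=-g/(2\|g\|)$ is therefore at least
$$R\Big(\langle g,\bar x'\rangle+\frac{\|g\|}2-\frac\alpha8\Big)\ge R\Big(\frac14-\frac{9\varepsilon}8-\frac1{32}\Big)\ge\frac R8.\qquad∎$$

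**Theorem 4.** Let $n\ge4$, $k\le n/2$, $b\ge70\log(nT)$ and $\delta\in(0,1)$. Then
$$\Omega\Big(\min\Big\{T,\sqrt T+\frac{\log(1/\delta)}{k^2b}\Big\}\Big)\le\frac{\mathrm{Reg}(T,\delta)}{DG}\le O\Big(\min\Big\{T,\sqrt T+\frac{\log(1/\delta)}{kb}\Big\}\Big).$$
If $\delta\ge2^{-nb}$, the lower bound holds with $k$ in place of $k^2$. All implied constants are absolute.

*Proof.* The upper bound follows from Theorem 2 and the trivial bound $\mathrm{regret}_T\le T$.

For the $\sqrt T$ term, follow [1]. Let $f_t(x)=\langle g_t,x\rangle$, where $g_t$ is a unit vector orthogonal to both $x_t$ and $\sum_{s<t}g_s$. The player's total loss is zero and $\|\sum_tg_t\|=\sqrt T$. So the regret on the ball is always $\sqrt T/2$.

For the other term, take
$$R=\min\Big\{T,\Big\lfloor\frac{\log(1/\delta)}{2Ck^2b}\Big\rfloor\Big\}.$$
If $R=0$, the $\sqrt T$ term already gives the claim. Otherwise, Theorem 3(a) applies with $\gamma\ge1/2$. It gives regret at least $2^{-14}R$ with probability at least $\sqrt\delta>\delta$.

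If $\delta\ge2^{-nb}$, define $R$ with $k$ in place of $k^2$. Then $kR\le n/2\le n-2$, so Theorem 3(b) applies in the same way. ∎

**Corollary 1.** Let $K$ be a ball of diameter $D$, and let $k\le n$ and $b\ge12+\log n$. For every quantum algorithm, some fixed affine losses and $b$-bit tables give regret at least $2^{-14}DGT/n$ with positive probability.

Conversely, let $k=n+1$ and $b\ge70\log(nT)$. Then a deterministic classical algorithm has regret at most $DG(\sqrt T+1)$ on all affine losses.

*Proof.* The first claim is Theorem 3(a) with $R=T$ and $\alpha=0$, since $\gamma\ge1/(2n)$.

For the second, use finite differences as in [2]. Querying $x_t$ and the points $x_t+e_i/2$ gives the gradient to within $4\sqrt n\,2^{-b}\le1/T$. Project this estimate onto the unit ball and run gradient descent. ∎

### 3.3 $\alpha$-strongly convex loss functions

The same tail bounds settle the strongly convex case. Here the price of confidence dominates as soon as $\log(1/\delta)$ exceeds $kb\log T$.

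**Theorem 5.** Under the assumptions of Theorem 4, its conclusions hold for $\mathrm{Reg}_\alpha(T,\delta)$, with $G^2/\alpha$ in place of $DG$ and $\log T$ in place of $\sqrt T$.

*Proof.* The upper bound follows from Theorem 2, the trivial bound, and $DG\le2G^2/\alpha$.

For the lower bound, choose $D=2^{-8}G/\alpha$. After rescaling, $\alpha=2^{-8}\le\gamma/128$. Both parts of Theorem 3 therefore apply exactly as in Theorem 4, and they give the term that depends on $\delta$.

For the $\log T$ term we again follow [1]. Put $\mu_0=0$. In round $t$, choose a unit vector $v_t$ orthogonal to $x_t$ and $\mu_{t-1}$, and set
$$f_t(x)=\frac\alpha2\big\|x-\mu_{t-1}-v_t/4\big\|^2,\qquad\mu_t=\mu_{t-1}+\frac{v_t}{4t}.$$
Then $f_t(x_t)\ge\alpha/32$. Also $\|\mu_t\|^2=\sum_{s\le t}(4s)^{-2}<1/4$, so $\mu_t\in K$. The point $\mu_t$ minimizes $\sum_{s\le t}f_s$, and this minimum grows by $(1-1/t)\alpha/32$ in round $t$. Hence the regret is always at least $(\alpha/32)\ln T$. ∎

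## 4 Conclusion

For a constant number of queries per round, the regime of [12], we have determined the dependence of the regret on $\delta$ over its whole range, assuming $n\ge\max\{4,2k\}$ and $b\ge70\log(nT)$. The factor $1/\delta$ becomes an additive term of order $\log(1/\delta)/b$, and no algorithm does better. If failure is forbidden, quantum queries save nothing on affine losses.

Two questions remain. When $k$ grows and $\delta<2^{-nb}$, our upper and lower bounds can differ by a factor of $k$. Our lower bounds also let the adversary choose the rounding errors, and we have not determined the optimal regret for correctly rounded oracles.

## A Proofs of lemmas and theorems

**Theorem 1:**

*Proof.* Let $m=2k$. Let the losses be $\langle g_t,x'\rangle$, where $x'$ denotes the first $m$ coordinates of $x$ and the $g_t$ are independent uniform unit vectors in $\mathbb R^m$. Let $u$ be independent and uniform on the sphere of radius $1/2$ in $\mathbb R^m$. Fix the player's coins.

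By giving the player more information, we may assume that each round reveals the coordinates of $g_t$ along $k$ adaptively chosen orthonormal vectors. Let $h_t$ be the component of $g_t$ orthogonal to these vectors. By rotation invariance, $\Pr[\|h_t\|^2\ge\frac12]=\frac12$. Given the transcript, the vectors $h_t$ are independent and symmetric.

Write the regret against $u$ as
$$\sum_t\langle g_t,x_t'-u\rangle=Y+\sum_t\langle h_t,x_t'-u\rangle.$$
The left side is a sum of martingale differences, with second moment at most $T/m$. The term $Y$ is its conditional expectation given the transcript and $u$. Hence $\mathbb EY^2\le T/m$.

Put $a_t=|\langle h_t,x_t'-u\rangle|$. For at least one of $u$ and $-u$, this is at least $|\langle h_t,u\rangle|$. So $\Pr[a_t\ge c_1/\sqrt m]\ge c_1$ for an absolute constant $c_1>0$. By the inequalities of Markov and Chebyshev, the following both hold with probability at least $c_1/4$:

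- at least $c_1T/2$ rounds have $a_t\ge c_1/\sqrt m$;
- $Y\ge-2\sqrt{T/(c_1m)}$.

Condition on the transcript, on $u$ and on the pairs $\{\pm h_t\}$, and suppose that both statements hold. The remaining sum is $\sum_t\sigma_ta_t$, with independent uniform signs $\sigma_t$.

For an integer $1\le j\le c_1T/2$, split the rounds into $j$ groups, each containing at least $c_1T/(4j)$ of the large terms. By the Paley–Zygmund inequality, each group sum is at least half its standard deviation with probability at least $1/16$. So with overall probability at least $(c_1/4)16^{-j}$, the regret is at least
$$\Omega\big(\sqrt{jT/m}\big)-O\big(\sqrt{T/m}\big).$$
Take $j=\lfloor c_2\log(1/\delta)\rfloor$ for a small absolute constant $c_2$, and then take $\delta_0$ small enough. Averaging over the losses gives a fixed sequence. ∎

**Lemma 1:**

*Proof.* Write $f=f_t$ and $x=x_t$. Inequality (1) holds with $\rho=3$ because $\|y-x\|\le1$, $\|\hat g\|\le1$ and $\alpha\le2$.

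The sharper bound follows the method of [3]. All points used lie in the interior of $K^+$. Put
$$\Delta_i=f(p+r_1e_i)+f(p-r_1e_i)-2f(p)\ge0.$$
Summed over the $M^5$ values of $p_i$, these differences telescope to at most $2r_1$. By Markov's inequality, $\sum_i\Delta_i\le M^{-10}$ except with probability $2n/M$. Assume that this holds, and take $g\in\partial f(p)$.

The function $\psi(y)=f(p+y)-f(p)-\langle g,y\rangle$ is convex and nonnegative, and $\psi(\pm r_1e_i)\le\Delta_i$. Hence $0\le\psi(y)\le M^{-10}$ whenever $\sum_i|y_i|\le r_1$. This covers every displacement $r_2j$ used by the run.

The table error is also at most $M^{-10}$. So, up to a global phase, the prepared state is within distance $\pi/M$ of the product state with phases $e^{2\pi i\langle g,j\rangle/4}$.

For that product state, the phase estimation bound [6, Theorem 11] gives $|o_i/M^2-g_i/4|\le1/M$ except with probability $1/(2(M-1))$. Therefore $\|\hat g-g\|\le4\sqrt n/M$, except with total probability at most $(2n+\pi+n)/M\le7n/M$.

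Finally, start from
$$f(y)\ge f(p)+\langle g,y-p\rangle+\frac\alpha2\|y-p\|^2.$$
Replacing $p$ by $x$ costs at most $(2+\alpha)\|p-x\|\le4\sqrt n/M$. Replacing $g$ by $\hat g$ costs at most another $4\sqrt n/M$. ∎

**Lemma 2:**

*Proof.* For $c\in\mathcal C$, define
$$N_c(z)=\sum_j(1-z_{(c,+,j)})-\sum_j(1-z_{(c,-,j)}).$$
Suppose that $z$ fits $w$. The numbers $\pm(j-\frac12)\varepsilon$ are spaced $\varepsilon$ apart. So the zero bits belonging to $c$ all have the same sign, and they have $j=1,\dots,|N_c(z)|$. Moreover,
$$|\varepsilon N_c(z)-\langle w,(c,1)\rangle|\le3\varepsilon/4.$$

Let $F_z(x)$ be the sum of $\varepsilon N_{c(x)}(z)$ and a multiple of $\varepsilon$ nearest to $\frac\alpha2\|x\|^2$. Its error is at most $3\varepsilon/4+\varepsilon/2+3\varepsilon/8<2\varepsilon$.

A query to $F_z$, including an inverse or controlled query, has the form $\sum_x|x\rangle\langle x|\otimes W_{x,N_{c(x)}(z)}$. The unitaries $W_{x,N}$ do not depend on $z$. Writing $c=c(x)$ and telescoping, we get
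$$W_{x,N_c(z)}=W_{x,0}+\sum_{\pm,j}(1-z_{(c,\pm,j)})\big(W_{x,\pm j}-W_{x,\pm(j-1)}\big).$$
Thus each query is affine in $z$.

Purify the coins and defer the measurements. The state after $R$ rounds is then a polynomial of degree at most $k$ in each block. Project it onto $\mathcal E$, and make it multilinear using $z_h^2=z_h$. ∎

**Lemma 3:**

*Proof.* Put $L=16/(\gamma\varepsilon^2)$ and $\lambda=JL$. We maintain a comparator $u$, vectors $w=(w_1,\dots,w_R)$, and a set $S$ of *pinned* variables $(t,h)$. Let $S_t$ be the set of thresholds pinned in round $t$.

Let $z(w)$ be the string whose $(t,h)$ entry is 1 exactly when $s_h(w_t)\le0$. Let $\partial_S$ denote the mixed derivative in the variables of $S$. We track two potentials:
$$\Phi=\sum_t\big(\langle g_t,c_t-u\rangle-8\|w_t\|^2\big)-\kappa R\|u\|^2,\qquad\Psi=\lambda^{|S|}\,\|\partial_Sa(z(w))\|.$$

Initially $u=0$, $w=0$ and $S=\emptyset$, so $\Phi=0$ and $\Psi=\|a(\mathbf 1)\|$. We maintain the invariants
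$$\Phi\ge0,\qquad\Psi>0,\qquad\|w_t\|\le\tfrac34,\qquad|s_h(w_t)|\le\varepsilon/4\ \text{ for }h\in S_t.$$
By the degree bound, $\Psi>0$ implies $|S_t|\le k$ for every $t$. As long as $\|u\|<1/4$, we perform the following step.

*Finding room to move.* Call round $t$ *active* if $\|w_t\|\le1/2$. The $t$-th summand of $\Phi$ is at most $2\|w_t\|-8\|w_t\|^2$. This is always at most $1/8$, and it is below $-1$ for an inactive round. Since $\Phi\ge0$, at least $R/2$ rounds are active.

Let $P_t$ be the orthogonal projector of $\mathbb R^{m+1}$ onto $\{v_h:h\in S_t\}^\perp$. If $S_t\ne\emptyset$, then $\operatorname{tr}P_t\ge m+1-k$. In that case also $\|P_te_{m+1}\|^2\le1/2$, because $|\langle v_h,e_{m+1}\rangle|=1$ and $\|v_h\|^2\le2$. It follows that
$$\sum_{i\le m}\|P_te_i\|^2\ge m-k+\tfrac12=\gamma m.$$
This inequality also holds when $S_t=\emptyset$. So there is an $i\le m$ with
$$\sum_{t\text{ active}}\|P_te_i\|^2\ge\gamma R/2.$$

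*Moving.* Replace $u$ by $u+\tau e_i$. Replace each active $w_t$ by $w_t-\frac\tau{16}P_te_i$, and call the new tuple $\tilde w$. The change in $\Phi$ is a quadratic polynomial in $\tau$ with no constant term. Its coefficient of $\tau^2$ is
$$\Big(\frac1{16}-\frac8{256}\Big)\sum_{t\text{ active}}\|P_te_i\|^2-\kappa R\ \ge\ \frac{\gamma R}{64}-\kappa R=\kappa R.$$
Choose $\tau=\pm\varepsilon$ so that the linear term is nonnegative. Then $\Phi$ increases by at least $\kappa R\varepsilon^2$.

Each moved vector has norm at most $1/2+\varepsilon/16\le3/4$. The pinned values $s_h(w_t)$ do not change. Every other value $s_h(w_t)$ changes by at most $\sqrt2\,\varepsilon/16<\varepsilon/4$.

*Pinning.* Let $B$ be the set of variables on which $z(w)$ and $z(\tilde w)$ differ. It is disjoint from $S$, and $|s_h(\tilde w_t)|\le\varepsilon/4$ for all $(t,h)\in B$. By multilinearity,
$$\partial_Sa(z(w))=\sum_{E\subseteq B}\pm\,\partial_{S\cup E}\,a(z(\tilde w)).$$
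Since $|B|\le RJ$, this gives
$$\Psi\le(1+1/\lambda)^{RJ}\max_{E\subseteq B}\lambda^{|S\cup E|}\,\|\partial_{S\cup E}\,a(z(\tilde w))\|.$$
Add a maximizing set $E$ to $S$. The new value of $\Psi$ is at least $e^{-R/L}$ times the old one, and all invariants are preserved.

*Termination.* Always $\Phi\le R/8$, so there are at most $1/(8\kappa\varepsilon^2)=L$ steps. The process therefore stops, with $1/4\le\|u\|\le1/4+\varepsilon\le1/2$. The first inequality of the lemma follows from $\Phi\ge0$.

At the end, $\Psi\ge e^{-R}\|a(\mathbf 1)\|$ and $|S|\le kR$. The derivative $\partial_Sa(z(w))$ is a signed sum of $2^{|S|}$ values of $a$, taken at strings that differ from $z(w)$ only on $S$. By the last invariant, all these strings fit $w$ in every block. One of them has
$$\|a(z)\|\ge e^{-R}(2\lambda)^{-kR}\|a(\mathbf 1)\|,$$
which is the second inequality. ∎

**Lemma 4:**

*Proof.* We express $a(\mathbf 1)$ as an integral over the shell $\Sigma=\{g:\frac12\le\|g\|\le\frac34\}$, starting from the classical integral formula for the degree of a map. Let $c_h$ be the first $m$ coordinates of $v_h$. Write $s_h=\langle g,c_h\rangle-y_h$ and $\Lambda=8/\varepsilon^2$.

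*An identity for each monomial.* For a set $S$ of fewer than $m$ thresholds, define
$$V_S(g)=\frac\Lambda2\Big[\big(\|g\|-\tfrac12\big)_+^2+\sum_{h\in S}(s_h)_+^2\Big].$$
This function is convex, grows quadratically and has a Lipschitz gradient. Its convex conjugate is finite, and hence differentiable almost everywhere. So almost every point of $\mathbb R^m$ has exactly one preimage under $\nabla V_S$.

Let $\nu$ be the density of the sum of two independent uniform points in the ball $B_{1/2}$ of radius $1/2$. The area formula for Lipschitz maps gives
$$\int\nu(\nabla V_S(g))\,\det\nabla^2V_S(g)\,dg=1.\tag2$$
Almost everywhere,
$$\nabla^2V_S(g)=\Lambda\Big[A(g)+\sum_{h\in S:\,s_h>0}c_hc_h^{\top}\Big].$$
Here $A(g)$ does not depend on $S$, satisfies $0\preceq A(g)\preceq I$, and is zero for $\|g\|<1/2$. Since $|S|<m$, the determinant vanishes for $\|g\|<1/2$.

If $\nu(\nabla V_S(g))\ne0$, then $\|\nabla V_S(g)\|\le1$. Using $y_h\ge\varepsilon/2$, we get
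$$\|g\|\ge\langle\nabla V_S(g),g\rangle\ge\Lambda\big(\|g\|-\tfrac12\big)_+\|g\|+\frac{\Lambda\varepsilon}2\sum_{h\in S}(s_h)_+.$$
So the integrand in (2) vanishes unless $g\in\Sigma$ and $s_h\le\varepsilon/4$ for all $h\in S$.

*Writing the integrand as a product over $S$.* The function $\nu$ is continuous and positive definite. By Bochner's theorem, $\nu(\theta)=\nu(0)\,\mathbb Ee^{i\langle\xi,\theta\rangle}$ for some random vector $\xi$. Here $\nu(0)=1/\operatorname{vol}B_{1/2}$.

Independently, let $\pi$ be a uniform permutation of $\{1,\dots,m\}$, and let $\omega_1,\dots,\omega_m$ be uniform on the complex unit circle. Since $\mathbb E[\bar\omega_le^{\omega_ly}]=y$, every $m\times m$ matrix $H$ satisfies
$$\det H=m!\ \mathbb E\Big[\operatorname{sgn}(\pi)\prod_l\bar\omega_l\cdot\exp\Big(\sum_l\omega_lH_{l,\pi(l)}\Big)\Big].$$
Substituting both formulas into (2) gives
$$1=\nu(0)\,m!\,\Lambda^m\int_\Sigma\mathbb E\Big[\chi\prod_{h\in S}\zeta_h\Big]dg,\tag3$$
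where
$$\chi=\operatorname{sgn}(\pi)\prod_l\bar\omega_l\cdot\exp\Big(i\langle\xi,\nabla V_\emptyset(g)\rangle+\sum_l\omega_lA(g)_{l,\pi(l)}\Big),$$
$$\zeta_h=\begin{cases}1,&s_h\le0,\\ \exp\big(i\Lambda s_h\langle\xi,c_h\rangle+\sum_l\omega_lc_{h,l}c_{h,\pi(l)}\big),&0<s_h\le\varepsilon/4,\\ 0,&s_h>\varepsilon/4.\end{cases}$$
We have $|\chi|\le e^m$, and $|\zeta_h|\le e$ by the Cauchy–Schwarz inequality.

Neither $\chi$ nor $\zeta$ depends on $S$. Multiply (3) by the coefficient of $\prod_{h\in S}z_h$ in $a$, and sum over $S$. This yields
$$a(\mathbf 1)=\nu(0)\,m!\,\Lambda^m\int_\Sigma\mathbb E[\chi\,a(\zeta)]\,dg.$$
Since $\nu(0)\operatorname{vol}\Sigma\le(3/2)^m$, we obtain
$$\|a(\mathbf 1)\|\le(3e\Lambda m/2)^m\sup\|a(\zeta)\|.\tag4$$

*Returning to Boolean inputs.* Let $\mu$ be the maximum of $\|a(z)\|$ over all $z$ that fit $(g,0)$ for some $g\in\Sigma$. Fix $g\in\Sigma$ and a corresponding $\zeta$. Call $h$ *free* if $0<s_h\le\varepsilon/4$, and fix every other variable to its value $\zeta_h\in\{0,1\}$.

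Every Boolean assignment to the free variables fits $(g,0)$. By multilinearity, $\|a\|\le\mu$ whenever the free variables lie in $[0,1]$.

For free $h$, write $\zeta_h=\frac12+p_h+iq_h$, with $p_h,q_h$ real and of absolute value at most 4. The polynomial
$$(\sigma,\tau)\mapsto a\big(\tfrac12+(\sigma p+\tau q)/16\big)$$
has norm at most $\mu$ on $[-1,1]^2$, and it equals $a(\zeta)$ at $(16,16i)$.

Bernstein's growth inequality implies that a complex polynomial $Q$ of degree $d$ satisfies $|Q(y)|\le(2|y|+1)^d\max_{[-1,1]}|Q|$ for all $y\in\mathbb C$. It extends to vector-valued polynomials by taking inner products. Applying it in each variable gives $\|a(\zeta)\|\le33^{2m}\mu$. Together with (4), this proves the lemma with $C_0=12e\cdot33^2$. ∎
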